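# On Recognizing Backdoored Samples Without Detecting the Backdoor, Beyond the Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a defender can recognize backdoored samples with vanishing error. Can the defender then decide whether a training set of $N$ samples was poisoned? We study this question in the hypothesis testing model of Pichler et al. If the clean and backdoor distributions are both known, counting answers it once the expected number of poisoned samples is much larger than $\sqrt N$. Our main result shows that this square-root law fails, by a polynomial factor, when only the clean distribution is known. For every sufficiently large $N$, we construct a family of backdoors, tuned to $N$, with $N^{0.5001}$ poisoned samples in expectation. A filter computed efficiently from the poisoned data recognizes backdoored samples with error tending to zero. Yet no test for poisoning is asymptotically better than a coin flip on this family. In the other direction, for poisoning rates up to $1/2$, no such example exists with many more than $N^{2/3}$ poisoned samples. We do not close the gap between the two exponents. If the clean distribution is also unknown, examples exist at every poisoning rate.

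## 1 INTRODUCTION

A backdoor attack alters part of a training set so that the trained model reacts to a trigger chosen by the attacker [12]. The defender can ask two questions. *Model Backdoor Detection* (MBD) asks whether poisoning took place. *Sample Backdoor Detection* (SBD) asks whether a given test input carries the trigger.

Pichler et al. [16] cast both as hypothesis tests, with $N$ training samples that are each backdoored with probability $\gamma$. They proved that universal MBD is impossible on large alphabets and deduced the same for SBD. They also asked how the two problems are related, and observed that defenses are rarely evaluated on clean models.

Their impossibility results concern a class of attacks that defeats both tasks. We ask how far the result for MBD can be strengthened: *does it still hold for backdoors that the defender can learn to recognize?*

There is a natural guess. A filter that accepts 99% of backdoored samples and 1% of clean samples can be run on the training set. Poisoning should raise the number of accepted samples by about $\gamma N$, against fluctuations of order $\sqrt N$. So SBD should imply MBD whenever $\gamma N\gg\sqrt N$. This reasoning is correct for a fixed filter. For a filter learned from the same data, one might expect cross-validation to repair it. We show that it cannot be repaired.

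**Contributions.**

1. *Failure of the square-root law:* For large $N$ and $N^{0.4999}\le\gamma N\le N^{0.5001}$, we construct a class on which SBD has vanishing error and MBD has risk $\frac12-o(1)$. The MBD detector may know the training set, the clean distribution and the class (Theorem 1). This is our main result.
2. *Cleaning without detecting:* In the same example, the defender can remove almost all poisoned training samples while keeping almost all clean ones (Corollary 1).
3. *Limit of such examples:* If the clean distribution is known, $\gamma\le\frac12$ and $\gamma N\gg N^{2/3}$, then accurate SBD does imply accurate MBD (Theorem 2).
4. *Unknown clean distribution:* If the defender has only $M$ clean samples, the two tasks can be separated for all $N$, $M$ and $\gamma$ (Proposition 1).

## 2 THEORETICAL FORMULATION AND RESULTS

### 2.1 Formulating Separations Between SBD and MBD

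We use the model of [16]. Proofs are in Appendix A.

**Data.** Clean samples have distribution $P_0$ on an alphabet $\mathcal X$, and backdoored samples have distribution $P_b$. The pair $(P_0,P_b)$ belongs to a known class $\mathcal P$. Put $P_1=(1-\gamma)P_0+\gamma P_b$. The training set is $\mathcal D^{(j)}\sim P_j^N$, where $j=1$ indicates poisoning. An independent validation set is $\mathcal D'\sim P_0^M$. The training algorithm is $\mathcal A$.

**Detectors.** Detectors may be randomized. They come in four Types, according to their input $\mathbf Q^{(j)}$.

| Type | Input $\mathbf Q^{(j)}$ |
|---|---|
| 0 | $(\mathcal A(\mathcal D^{(j)}),\mathcal D')$ |
| 1 | $(\mathcal D^{(j)},\mathcal D')$ |
| 2 | $(\mathcal D^{(j)},P_0)$ |
| 3 | $(\mathcal D^{(j)},P_0,P_b)$ |

Each Type can simulate the preceding ones.

**Model Backdoor Detection.** The risk of a detector $g$ is
$$R(g;P_0,P_b)=\tfrac12\sum_{j=0,1}\Pr\{g(\mathbf Q^{(j)})\ne j\}.$$
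The detector is *$\alpha$-error* if its risk is at most $\alpha$ on all of $\mathcal P$.

**Sample Backdoor Detection.** An SBD detector $g'$ also receives an independent test sample $X^{(i)}$, where $X^{(0)}\sim P_0$ and $X^{(1)}\sim P_b$. We call it *$\varepsilon$-accurate* if, on all of $\mathcal P$,
$$\Pr\{g'(\mathbf Q^{(j)},X^{(i)})\neq i\}\le\varepsilon\quad\text{for }(j,i)\in\{(0,0),(1,0),(1,1)\}.$$
Equivalently, $g'$ is $\varepsilon$-error in the sense of [16, Def. 3] for every prior on these three cases.

**Definition 1.** Fix $N$, $M$, $\gamma$ and, for Type 0, $\mathcal A$. A class $\mathcal P$ is an *$\varepsilon$-separation of Type $l$* if it admits an $\varepsilon$-accurate Type $l$ SBD detector, but no $\alpha$-error Type $l$ MBD detector with $\alpha<\frac12-\varepsilon$.

### 2.2 (In)feasibility of MBD for Recognizable Backdoors

For Type 3, the guess from the introduction is correct. We record this standard fact as a baseline.

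**Lemma 1 (Square-root law).** *Let $0<\varepsilon\le\frac14$. If $\mathcal P$ admits an $\varepsilon$-accurate Type 3 SBD detector, then it admits a Type 3 MBD detector with risk at most $e^{-N\gamma^2/8}$. Conversely, if $N\gamma^2\le\varepsilon^3$, there is a class that is an $\varepsilon$-separation of every Type.*

#### 2.2.1 Impossibility

We now show that the law fails for Type 2.

**Theorem 1.** *There are constants $c>0$ and $N_0$ such that the following holds. Let $N\ge N_0$, $\varepsilon=N^{-c}$ and*
$$N^{0.4999}\le\gamma N\le N^{0.5001}.$$
*Then there are*

- *an alphabet $\mathcal X$ with $|\mathcal X|\le N^{3/2}$ and a distribution $P_0$ on it,*
- *a finite family of distributions $P_b^\kappa$, indexed by keys $\kappa$, with $\operatorname{TV}(P_0,P_b^\kappa)\ge1-N^{-0.48}$, and*
- *a filter $\mathcal D\mapsto\Phi(\mathcal D)\subseteq\mathcal X$, independent of $\kappa$ and computable in $N^{O(1)}$ arithmetic operations,*

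*with the following properties.*

*(a) For every dataset $\mathcal D$, we have $P_0(\Phi(\mathcal D))\le\varepsilon$.*

*(b) For every key $\kappa$,*
$$\mathbb E\,P_b^\kappa\big(\Phi(\mathcal D^{(1)})\big)\ge1-\varepsilon\qquad\text{and}\qquad\mathbb E\,P_b^\kappa\big(\Phi(\mathcal D^{(0)})\big)\le\varepsilon .$$

*(c) Every Type 2 MBD detector has risk at least $\frac12-\varepsilon$ on average over the keys, and hence for some key.*

Take $\mathcal A=\Phi$, and let the SBD detector report whether the test sample lies in $\Phi(\mathcal D)$. The class $\{(P_0,P_b^\kappa)\}_\kappa$ is then an $\varepsilon$-separation of Types 0, 1 and 2, for every $M$.

Part (b) also says that the backdoor is effective against this training algorithm. The trained filter reacts to the trigger after poisoning and ignores it otherwise.

The filter can be applied to the training set itself. Write $\mathcal D_{-i}$ for $\mathcal D=(X_1,\dots,X_N)$ without $X_i$.

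**Corollary 1.** *In the example of Theorem 1, delete each $X_i$ that lies in $\Phi(\mathcal D_{-i})$. A clean training sample is deleted with probability at most $\varepsilon$. A backdoored one survives with probability at most $\varepsilon$.*

**Remark 1.** The result is asymptotic. Our proof gives $c=10^{-8}$ and an enormous $N_0$, and the exponent $0.5001$ is not optimized.

Any example with $N\gamma^2\to\infty$ must also be tuned to $N$. Indeed, $O(\gamma^{-2})=o(N)$ further samples from the training distribution would reveal the poisoning, by counting how many fall in $\Phi(\mathcal D)$. The example must therefore sit at a sharp threshold, where the backdoor is already learnable but not yet detectable.

#### The Construction

**Trees of lines.** Let $q=256$ and $s=253$, and fix $S\subset\mathbb F_q$ with $|S|=s$. A *line* is one of the $q^2$ maps $u\mapsto au+b$ on $\mathbb F_q$. Choose a line $\ell_\sigma$ for every string $\sigma$ over $S$ of length less than $n$. These lines define $F\colon S^n\to\mathbb F_q^n$ by
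$$F(u)_r=\ell_{u_1\cdots u_{r-1}}(u_r),\qquad r=1,\dots,n .$$
Such functions form a group $\mathcal F_n$ under addition. A uniform element of $\mathcal F_n$ corresponds to independent uniform lines. We write $\Gamma(F)$ for the graph of $F$, a subset of $\mathcal V_n=S^n\times\mathbb F_q^n$.

**Clean data.** Identify $\mathbb F_q^n$ additively with the field $\mathbb K=\mathbb F_{q^n}$. Let
$$\mathcal X=\{1,\dots,T\}\times S^n\times\mathbb K\times\mathbb K .$$
A clean sample $(t,u,y,z)$ has *group* $t$ with probability $p_t$. Its other three coordinates are uniform and independent.

Fix $\mathcal W\subset\mathbb K$ with $|\mathcal W|=B$. For $w\in\mathcal W$, the *$w$-view* of the sample is $(u,y+wz)\in\mathcal V_n$. The parameters $n,T,p_t,B$ are set in Appendix A.

**Backdoor.** A key is $\kappa=(F_t,w_t)_{t\le T}\in(\mathcal F_n\times\mathcal W)^T$. The attacker overwrites the coordinate $y$ of a clean sample by $F_t(u)-w_tz$. This places its $w_t$-view on $\Gamma(F_t)$. The resulting distribution has density
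$$\frac{dP_b^\kappa}{dP_0}(t,u,y,z)=q^n\,\mathbf 1\{y+w_tz=F_t(u)\}. \tag{1}$$

**Why it works.** Consider one view of one group, and put $\Lambda=e^{n/q}$. We tune the sampling intensity to a fixed point at which the $\chi^2$-divergence from clean data does not depend on $n$. At this point, the squared number of poisoned samples divided by the number of all samples is of order $(s/q)^n\approx\Lambda^{-3.02}$.

Although the divergence stays constant, each of the $n$ levels gives independent evidence about whether a particular point lies on the graph. This evidence accumulates. It locates most of the graph inside a set of relative size $\Lambda^{-3.67}$.

We can therefore afford almost $\Lambda^{3.67}$ decoy views, and these hide almost as many independent groups. Altogether, $N\gamma^2$ can be almost $\Lambda^{3.67-3.02}$, which is a positive power of $N$.

#### 2.2.2 Achievability

A sample-splitting argument limits how far Theorem 1 can be pushed.

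**Theorem 2.** *Let $\gamma\le\frac12$, and suppose that $\mathcal P$ admits an $\varepsilon$-accurate Type 2 SBD detector. For every integer $1\le h\le N/2$, it admits a Type 2 MBD detector with risk at most*
$$2\varepsilon+e^{-h\gamma^2/8}+\frac h2\sqrt{\frac\gamma N}.$$

If $N\gamma^3\to\infty$, the choice $h=\lceil(N\gamma^3)^{1/4}\gamma^{-2}\rceil$ gives risk at most $2\varepsilon+o(1)$. So for fixed $\varepsilon<\frac16$ and $\gamma\le\frac12$, there is no $\varepsilon$-separation of Type 2 with $\gamma N\gg N^{2/3}$.

### 2.3 Extending to an Unknown Clean Distribution

Theorem 2 uses fresh samples from $P_0$. Without them, no poisoning rate is large enough.

**Proposition 1.** *For all $N\ge1$, $M\ge0$, $\gamma\in(0,1]$ and $\varepsilon>0$, there is an $\varepsilon$-separation of Type 1 on a finite alphabet. It is also one of Type 0 if $\mathcal A$ stores its input.*

This example is much simpler than that of Theorem 1. It exploits the fact that the SBD detector sees one more sample than the MBD detector. Theorem 1, in contrast, allows the MBD detector unlimited clean data.

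## 3 RELATED WORKS

**Backdoor detection.** The closest work is [16], from which we take the model and the four Types. Its Corollary 2 derives an SBD lower bound from an MBD problem with $N+1$ samples and poisoning rate one, for the class of all well-separated pairs. We compare the two tasks on the same class, with the same $N$ and $\gamma$.

Undetectable backdoors have been constructed for attackers who build the model, both computationally [11] and statistically [4]. Christiano et al. [6] study recognition of the trigger at test time against such attackers. Our attacker controls only a random part of the data, and the detector sees all of it.

**Square-root laws.** The $\sqrt N$ threshold for a fixed perturbation is familiar from steganography [10] and covert communication [3]. Shihab et al. [18] use the same boundary to aggregate per-item scores into a contamination audit, with the score learned on separate data. Lemma 1 belongs to this line of work. Theorem 1 shows that independence of the score from the audited data cannot be dropped, whatever test is used. We know of no earlier separation beyond the square-root threshold with known $P_0$, independent poisoning and $\gamma\le\frac12$.

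**Recovery and detection.** In planted models, hardness of detection is often used to prove hardness of recovery. This is done through information bounds [1] or cross-validation [9, 14]. These results concern estimators with constant correlation to the signal. Our filter only finds a small superset of most of the hidden graph, which is all that SBD needs. Theorem 2 combines cross-validation with a fluctuation bound in the spirit of Chayes et al. [5].

**Techniques.** Recursion (4) below resembles that of directed polymers on hierarchical lattices [7, 8], where the second moment also satisfies a closed recursion. Factorization (5) is a spine decomposition in the sense of [15]. The $\chi^2$ method for mixtures is standard [13], as is hiding one informative instance among decoys (see, e.g., [14]). Proposition 1 uses Shamir's secret sharing [17]. The new ingredient is the tree of lines, for which the evidence gained per level exceeds the loss $\ln(q/s)$ at the fixed point of the second moment.

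## 4 CONCLUSIONS

The impossibility of MBD extends to backdoors that can be learned, recognized and removed. For a defender who knows the clean distribution, and poisoning rates up to $\frac12$, this can happen with $N^{0.5001}$ poisoned samples but not with many more than $N^{2/3}$. The critical exponent is therefore strictly larger than the value $\frac12$ that holds when both distributions are known. Its exact value remains open.

Our examples are designed for the purpose and are not practical attacks. They show that sample-level accuracy alone does not justify a dataset-level guarantee at the square-root threshold.

## A Proofs

We use Hoeffding's inequality and three other standard facts:

- A test between $P$ and $Q$ has average error at least $\frac12-\frac12\operatorname{TV}(P,Q)$.
- $\operatorname{TV}(P,Q)\le\frac12\sqrt{\chi^2(Q\|P)}$.
- $\operatorname{TV}(\mathrm{Bin}(N,p),\mathrm{Poi}(Np))\le p$ [2].

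### Proof of Lemma 1

The test sample is independent of $\mathcal D^{(1)}$. Accuracy in the cases $(1,0)$ and $(1,1)$ therefore gives $\operatorname{TV}(P_0,P_b)\ge1-2\varepsilon\ge\frac12$. So there is a set $A$ with $P_1(A)-P_0(A)\ge\gamma/2$. Compare the empirical frequency of $A$ with $P_0(A)+\gamma/4$. By Hoeffding's inequality, both errors are at most $e^{-N\gamma^2/8}$.

Conversely, let $\mathcal X=\{0,1\}$, $P_0(1)=\varepsilon$ and $P_b(1)=1$. The SBD detector that outputs the test sample is $\varepsilon$-accurate. Moreover,
$$\chi^2(P_1^N\|P_0^N)\le e^{N\gamma^2/\varepsilon}-1\le2\varepsilon^2 ,$$
so every MBD detector has risk at least $\frac12-\varepsilon$. ∎

### Proof of Theorem 1

We use the construction of Section 2.2.1, together with Lemmas 2 and 5 from Appendix B. Throughout, $N$ is sufficiently large and implied constants are absolute.

**Parameters.** Let $\zeta\in(1.0093,1.0094)$ be the constant of Lemma 2. Set
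$$n=\lfloor0.49\log_qN\rfloor,\qquad\Lambda=e^{n/q}.$$
Then $\Lambda=\Theta(N^\eta)$, where $\eta=0.49/(256\ln256)=0.000345\ldots$. We have $0.6\,\eta>0.0002$ and $q\ln(q/s)=3.017\ldots$. Hence
$$\Lambda^{-0.6}\le N\gamma^2\le\Lambda^{0.6},\qquad\Lambda^3\le(q/s)^n\le\Lambda^{3.02}. \tag{2}$$
Define
$$p=\frac{(1-\gamma)\ln\zeta}{N\gamma^2}\Big(\frac sq\Big)^n,\qquad T=\lceil1/p\rceil,\qquad B=\lceil\Lambda^{3.64}\rceil . \tag{3}$$
By (2), $p\le\Lambda^{-2}$ and $T=O(\Lambda^{3.62})$. Put $p_t=p$ for $t<T$, and $p_T=1-(T-1)p\in(0,p]$.

Since $B\le q^n$, the set $\mathcal W$ exists. Also $|\mathcal X|\le Tq^{3n}\le N^{3/2}$. By (1), $\operatorname{TV}(P_0,P_b^\kappa)=1-q^{-n}\ge1-N^{-0.48}$.

Finally, put
$$\lambda=\frac{Np(1-\gamma)}{(sq)^n},\qquad\rho=\frac{\gamma q^n}{1-\gamma}.$$
Then $\lambda\rho^2=\ln\zeta$ by (3), and $\rho\le2N^{-0.0099}\le0.1$. These are the conditions of Appendix B.

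**The filter.** For $x\in\mathcal V_n$, let $C^{t,w}_x$ be the number of samples in $\mathcal D$ that have group $t$ and $w$-view $x$. With $\Psi$ as in (7), define
$$\Phi(\mathcal D)=\big\{(t,u,y,z):\ (u,y+wz)\in\Psi(C^{t,w})\text{ for some }w\in\mathcal W\big\}.$$
Each of the $TB$ sets $\Psi(C^{t,w})$ is computed by (4) and (5), on a tree with at most $N$ leaves. This takes $N^{O(1)}$ arithmetic operations in total.

**Part (a).** Given its group, each view of a clean sample is uniform on $\mathcal V_n$. Lemma 5(i) and a union bound give
$$P_0(\Phi(\mathcal D))\le B\Lambda^{-3.67}\le2\Lambda^{-0.03}.$$

**Part (b), poisoned training set.** Fix $\kappa$ and draw a test sample from $P_b^\kappa$. Its group is $T$ with probability at most $p$. Condition on its group being some $t<T$. Its $w_t$-view is then uniform on $\Gamma(F_t)$ and independent of the training set.

The number of training samples in group $t$ is $\mathrm{Bin}(N,p)$. Given this number, their $w_t$-views are independent. Each is uniform on $\mathcal V_n$ with probability $1-\gamma$, and uniform on $\Gamma(F_t)$ otherwise.

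Replace the binomial number by a $\mathrm{Poi}(Np)$ number, at a cost of at most $p$ in total variation. The counts $C_x^{t,w_t}$ become independent Poisson variables with means
$$Np\Big(\frac{1-\gamma}{(sq)^n}+\frac{\gamma\,\mathbf 1\{x\in\Gamma(F_t)\}}{s^n}\Big)=\lambda\big(1+\rho\,\mathbf 1\{x\in\Gamma(F_t)\}\big).$$
This is the law $\mathbb Q_{F_t}$ of Appendix B. By Lemma 5(iii),
$$1-\mathbb E\,P_b^\kappa(\Phi(\mathcal D^{(1)}))\le2p+3\Lambda^{-0.0001}.$$

**Part (b), clean training set.** For $H_1,\dots,H_T\in\mathcal F_n$, consider the bijection
$$(t,u,y,z)\mapsto(t,u,y+H_t(u),z).$$
It preserves $P_0$, and it commutes with $\Phi$ by Lemma 5(ii). It carries the backdoor distribution with key $(F_t,w_t)_t$ to that with key $(F_t+H_t,w_t)_t$.

Hence, for fixed $(w_t)_t$, the quantity $\mathbb E\,P_b^\kappa(\Phi(\mathcal D^{(0)}))$ does not depend on $(F_t)_t$. The average of $P_b^\kappa$ over $(F_t)_t$ is $P_0$. So this quantity equals $\mathbb E\,P_0(\Phi(\mathcal D^{(0)}))\le2\Lambda^{-0.03}$.

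**Part (c).** Let $\bar Q$ be the law of $\mathcal D^{(1)}$ under a uniform key. Let $\kappa,\kappa'$ be independent uniform keys, and let $\phi,\phi'$ be their densities (1). Put $O_t=\mathbb E_{P_0}[\phi\phi'\mid\text{group }t]$. The variables $O_1,\dots,O_T$ are independent.

Since $dP_1/dP_0=1+\gamma(\phi-1)$,
$$1+\chi^2(\bar Q\|P_0^N)=\mathbb E\Big(1+\gamma^2\sum_tp_t(O_t-1)\Big)^N\le\prod_{t=1}^T\mathbb E\,e^{N\gamma^2p_t(O_t-1)} .$$
The inequality uses that the base of the power is nonnegative. There are two cases for each factor.

- If $w_t\ne w'_t$, then $(y,z)\mapsto(y+w_tz,\,y+w'_tz)$ is a bijection of $\mathbb K^2$. Hence $O_t=1$.
- If $w_t=w'_t$, which has probability $1/B$, then $O_t=(q/s)^nZ$ with $Z=|\Gamma(F_t)\cap\Gamma(F'_t)|$. By (3), $N\gamma^2p_t(O_t-1)\le Z\ln\zeta$.

Lemma 2 gives $\mathbb E\,\zeta^Z=\zeta$. Therefore
$$\chi^2(\bar Q\|P_0^N)\le\Big(1+\frac{\zeta-1}B\Big)^T-1\le e^{T/B}-1=O(\Lambda^{-0.02}).$$
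All keys share the same $P_0$. The average risk of a Type 2 detector is thus the error of a test between $P_0^N$ and $\bar Q$, which is at least $\frac12-O(\Lambda^{-0.01})$.

Every error term above is $O(\Lambda^{-0.0001})$. For large $N$, each is therefore at most $N^{-c}$ with $c=10^{-8}$. ∎

### Proof of Corollary 1

The dataset $\mathcal D_{-i}$ is independent of $X_i$ and of whether $X_i$ was backdoored. The proof of part (a) applies to datasets of any size, which gives the first claim.

For the second claim, repeat the proof of part (b) with $N-1$ samples. Since $\operatorname{TV}(\mathrm{Bin}(N-1,p),\mathrm{Bin}(N,p))\le p$, the survival probability is at most $3p+3\Lambda^{-0.0001}\le\varepsilon$. ∎

### Proof of Theorem 2

Choose distinct positions $i_1,\dots,i_h$ uniformly at random. Let $\mathcal D_m$ be the training set with positions $i_1,\dots,i_m$ replaced by fresh samples from $P_0$. Draw the internal randomness of the SBD detector, and let $A$ be the set of test samples that it flags on input $(\mathcal D_h,P_0)$.

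Report poisoning if the fraction of the $h$ removed samples that lie in $A$ is at least $P_0(A)+\gamma/4$. The removed samples are i.i.d. and independent of $A$. On clean data, the error is therefore at most $e^{-h\gamma^2/8}$.

Now suppose that the data are poisoned. The density $\psi=dP_0/dP_1$ is at most $1/(1-\gamma)$, so
$$\operatorname{Var}_{P_1}\psi=\mathbb E_{P_0}\psi-1\le2\gamma .$$
Condition on $i_1,\dots,i_m$, where $m<h$. The density of the law of $\mathcal D_{m+1}$ with respect to that of $\mathcal D_m$ is the average of $\psi$ over the $N-m$ remaining positions. The $\chi^2$-divergence is thus at most $2\gamma/(N-m)\le4\gamma/N$. Convexity and the triangle inequality give
$$\operatorname{TV}\big(\mathrm{Law}(\mathcal D_h),P_1^N\big)\le h\sqrt{\gamma/N}.$$

If $A$ were computed from data with law $P_1^N$, the nonnegative variable $1-P_b(A)+P_0(A)$ would have mean at most $2\varepsilon$. By Markov's inequality, we therefore have $P_b(A)-P_0(A)\ge\frac12$, except with probability $4\varepsilon+h\sqrt{\gamma/N}$.

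When this inequality holds, $P_1(A)\ge P_0(A)+\gamma/2$, and the test errs with probability at most $e^{-h\gamma^2/8}$. Averaging the errors under the two hypotheses proves the claim. ∎

### Proof of Proposition 1

Let $d=N+M$, let $\mathbb F$ be a finite field, and let $\mathcal X=\mathbb F^3$. For each polynomial $\pi$ of degree less than $d$, the class contains one pair. Here $P_0$ is the law of $(U,V,\pi(U))$ and $P_b$ is the law of $(U,V,\pi(U)+V)$, with $U,V$ independent and uniform. Every sample thus has the form $(U_i,V_i,Y_i)$, with $Y_i=\pi(U_i)+b_iV_i$ and $b_i\in\{0,1\}$.

An MBD detector sees $d$ samples. Draw $\pi$ uniformly. If the $U_i$ are distinct, then $(Y_1,\dots,Y_d)$ is uniform, conditionally on all $U_i,V_i,b_i$. The average risk is therefore at least $\frac12-d^2/|\mathbb F|$.

An SBD detector sees $d+1$ samples. If the $U_i$ are distinct, put $a_i=\prod_{m\ne i}(U_i-U_m)^{-1}$. Lagrange interpolation gives $\sum_ia_i\pi(U_i)=0$. The true vector $b$ thus solves
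$$\sum_ia_iY_i=\sum_ia_ib_iV_i .$$
Any other vector in $\{0,1\}^{d+1}$ solves this equation with probability $1/|\mathbb F|$ over the $V_i$. Exhaustive search therefore recovers $b$, including the bit of the test sample, except with probability $((d+1)^2+2^{d+1})/|\mathbb F|$. Taking $\mathbb F$ large completes the proof. ∎

## B Auxiliary Results

Throughout, $q=256$, $s=253$ and $\Lambda=e^{n/q}$.

**Lemma 2 (Fixed point).** *Let*
$$f(z)=1+\frac{s(q-1)}{q^2}(z-1)+\frac{z^s-1}{q^2}.$$
*There is $\zeta\in(1.0093,1.0094)$ with $f(\zeta)=\zeta$. It satisfies $10.39<\zeta^{s-1}<10.5$ and $\zeta^s<10.6$. For independent uniform $F,F'\in\mathcal F_n$,*
$$\mathbb E\,\zeta^{|\Gamma(F)\cap\Gamma(F')|}=\zeta .$$

*Proof.* Since $q^2-s(q-1)=1021$, the equation $f(z)=z$ reads
$$z^{253}=1+1021(z-1).$$
At $z=1.0093$, the two sides are $10.402\ldots$ and $10.4953$. At $z=1.0094$, they are $10.666\ldots$ and $10.5974$. So a root $\zeta$ lies in between, and $10.4953<\zeta^s<10.5974$. Dividing by $\zeta$ gives the bounds on $\zeta^{s-1}$.

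Two independent uniform lines agree on all of $S$ with probability $q^{-2}$. They agree at exactly one point of $S$ with probability $s(q-1)/q^2$, and otherwise nowhere on $S$. Thus $f$ is the generating function of the number of agreements.

It follows that $|\Gamma(F)\cap\Gamma(F')|$ is the size of generation $n$ of a Galton–Watson process with offspring generating function $f$. Its generating function is the $n$-fold iterate of $f$, which fixes $\zeta$. ∎

**A Poisson experiment.** Fix $\lambda>0$ and $0<\rho\le0.1$ with $\lambda\rho^2=\ln\zeta$. We observe independent Poisson counts $C=(C_x)_{x\in\mathcal V_n}$. Under $\mathbb P$, all means equal $\lambda$. Under $\mathbb Q_F$, the means on $\Gamma(F)$ are raised to $\lambda(1+\rho)$. Thus
$$\frac{d\mathbb Q_F}{d\mathbb P}=\prod_{x\in\Gamma(F)}\xi_x,\qquad\xi_x=(1+\rho)^{C_x}e^{-\lambda\rho}.$$

Let $\mathbb Q$ be the average of $\mathbb Q_F$ over $\mathcal F_n$. Let $\mathbb Q^x$ be its average over those $F$ with $x\in\Gamma(F)$. Put $L=d\mathbb Q/d\mathbb P$ and $L^x=d\mathbb Q^x/d\mathbb P$.

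View $\mathcal V_n$ as the set of leaves of the tree whose nodes are the strings over $S\times\mathbb F_q$ of length at most $n$. Define $L_x=\xi_x$ at a leaf $x$. At an inner node $\nu$, define
$$L_\nu=\frac1{q^2}\sum_{\text{lines }\ell}\ \prod_{u\in S}L_{\nu\cdot(u,\ell(u))}, \tag{4}$$
where the dot denotes concatenation. The $s$ branches of a uniform $F\in\mathcal F_n$ are independent uniform elements of $\mathcal F_{n-1}$, independent of the first line. By induction, the value of (4) at the root is $L$.

Now let $x=((u_1,y_1),\dots,(u_n,y_n))$. Conditioning on $x\in\Gamma(F)$ forces each line $\ell_{u_1\cdots u_{r-1}}$ through $(u_r,y_r)$, and leaves all other lines uniform. All lines remain independent. Hence
$$L^x=\xi_x\prod_{r=1}^nG_r,\qquad G_r=\frac1q\sum_{\ell:\ \ell(u_r)=y_r}\ \prod_{u\in S\setminus\{u_r\}}L_{x_{<r}\cdot(u,\ell(u))}, \tag{5}$$
where $x_{<r}$ is the prefix of $x$ of length $r-1$.

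**Lemma 3 (Moments).** *For every node $\nu$,*
$$\mathbb E_{\mathbb P}L_\nu=1,\qquad\mathbb E_{\mathbb P}L_\nu^2=\zeta,\qquad\mathbb E_{\mathbb P}L_\nu^3\le\zeta^{3.1}.$$

*Proof.* At a leaf, the three moments are $1$, $e^{\lambda\rho^2}=\zeta$ and $e^{\lambda\rho^2(3+\rho)}\le\zeta^{3.1}$.

Assume the claim for the children of $\nu$, whose values are independent under $\mathbb P$. By (4), the first moment at $\nu$ is $1$ and the second is $f(\zeta)=\zeta$.

The third moment is an average, over three independent uniform lines, of a product over $u\in S$. The factor at $u$ is $1$ if the lines take three different values there. It is $\zeta$ if exactly two values coincide, and at most $\zeta^{3.1}$ if all three do. We distinguish four cases.

- *All three lines are equal.* This has probability $q^{-4}$, and the product is at most $\zeta^{3.1s}$.
- *Exactly two are equal.* This has probability at most $3q^{-2}$. The third line meets them at most once, so the product is at most $\zeta^{s+2.1}$.
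- *They are distinct and all agree at some $u\in S$.* This has probability at most $s/q^2\le1/q$. They agree nowhere else, so the product is at most $\zeta^{3.1}$.
- *Otherwise,* each pair meets at most once, and the product is at most $\zeta^3$.

Therefore
$$\mathbb E_{\mathbb P}L_\nu^3\le\zeta^3+\frac{\zeta^{3.1}-\zeta^3}q+\frac{3\zeta^{s+2.1}}{q^2}+\frac{\zeta^{3.1s}}{q^4}.$$
By Lemma 2, the last two terms sum to at most
$$\frac{3\cdot10.6\cdot1.02}{q^2}+\frac{1510}{q^4}<5\cdot10^{-4}.$$
The first two terms fall short of $\zeta^{3.1}$ by
$$(1-1/q)\,\zeta^3\,(\zeta^{0.1}-1)\ge0.1\ln\zeta>9\cdot10^{-4}.$$
This closes the induction. ∎

**Lemma 4 (Evidence accumulates).** *For every $x\in\mathcal V_n$,*
$$\mathbb Q^x\{L^x<\Lambda^{3.7}\}\le\Lambda^{-0.0001}.$$

*Proof.* The factors $\xi_x,G_1,\dots,G_n$ in (5) depend on disjoint sets of leaves, so they are independent under $\mathbb P$.

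The $q$ lines through $(u_r,y_r)$ meet nowhere else. Hence $G_r$ is the average of $q$ independent copies of a variable $Y$, which is itself a product of $s-1$ independent node values. By Lemmas 2 and 3,
$$\mathbb E_{\mathbb P}Y=1,\qquad\mathbb E_{\mathbb P}Y^2=\zeta^{s-1}>10.39,\qquad\mathbb E_{\mathbb P}Y^3\le10.5^{3.1}<1465 .$$
Consequently,
$$\mathbb E_{\mathbb P}(G_r-1)^2\ge\frac{9.39}q,\qquad\mathbb E_{\mathbb P}(G_r-1)^3\le\frac{1465-3\cdot10.39+2}{q^2}\le\frac{5.61}q. \tag{6}$$

The fourth derivative of $z^{0.99}$ is negative on $(0,\infty)$. Taylor's theorem thus gives, for $z>0$,
$$z^{0.99}\le1+0.99(z-1)-0.00495(z-1)^2+0.0016665(z-1)^3 .$$
Together with (6), this yields
$$\mathbb E_{\mathbb P}G_r^{0.99}\le1-\frac{0.04648-0.00935}q\le e^{-0.0371/q}.$$
Also $\mathbb E_{\mathbb P}\xi_x^{0.99}\le1$ by Jensen's inequality. Therefore
$$\mathbb Q^x\{L^x<\Lambda^{3.7}\}=\mathbb E_{\mathbb P}\big[L^x\,\mathbf 1\{L^x<\Lambda^{3.7}\}\big]\le\Lambda^{0.037}\,\mathbb E_{\mathbb P}(L^x)^{0.99}\le\Lambda^{0.037-0.0371}.\qquad∎$$

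We now define the set of flagged points,
$$\Psi(C)=\{x\in\mathcal V_n:\ L^x(C)\ge\Lambda^{3.67}L(C)\}. \tag{7}$$
For $H\in\mathcal F_n$, let $\tau_H(u,y)=(u,y+H(u))$. This bijection of $\mathcal V_n$ acts on counts by $(\tau_HC)_{\tau_Hx}=C_x$.

**Lemma 5 (Locating the graph).**

*(i) For every $C$, we have $|\Psi(C)|\le\Lambda^{-3.67}|\mathcal V_n|$.*

*(ii) For every $C$ and $H\in\mathcal F_n$, we have $\Psi(\tau_HC)=\tau_H\Psi(C)$.*

*(iii) Fix $F\in\mathcal F_n$. Let $C\sim\mathbb Q_F$, and let $x$ be uniform on $\Gamma(F)$ and independent of $C$. Then $\Pr\{x\notin\Psi(C)\}\le3\Lambda^{-0.0001}$.*

*Proof.* Draw $F$ uniformly, and then draw $x$ uniformly from $\Gamma(F)$. Every graph has $s^n$ points, and every point lies on a fraction $q^{-n}$ of the graphs. So $x$ is uniform on $\mathcal V_n$. Given $x$, the function $F$ is uniform among those whose graph contains $x$.

It follows that the average of $L^x$ over $x\in\mathcal V_n$ equals $L$, which is positive. Markov's inequality gives (i).

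The map $\tau_H$ sends $\Gamma(F)$ to $\Gamma(F+H)$, so it permutes the graphs. Hence $L(\tau_HC)=L(C)$ and $L^{\tau_Hx}(\tau_HC)=L^x(C)$. This gives (ii).

By (ii), the probability in (iii) is the same for all $F$, so we may draw $F$ uniformly. Then $C$ has law $\mathbb Q$, and given $x$ it has law $\mathbb Q^x$. If $x\notin\Psi(C)$, then $L^x<\Lambda^{3.7}$ or $L>\Lambda^{0.03}$.

The first event has probability at most $\Lambda^{-0.0001}$, by Lemma 4. For the second, Lemma 3 gives $\mathbb E_{\mathbb Q}L=\mathbb E_{\mathbb P}L^2=\zeta$, so its probability is at most $\zeta\Lambda^{-0.03}$. Adding the two bounds proves (iii). ∎
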